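# HOW MANY COORDINATES CAN A FIXED POINT OF SPARSE BAYESIAN LEARNING KEEP?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With $m$ measurements, local maxima of the Sparse Bayesian Learning evidence need at most $m$ active coordinates. We determine how many a general fixed point can have under an $m\times n$ Gaussian design, with sharp constants as $m/n$ becomes small. For every observation whose power is bounded above and below, the densest expectation-maximization fixed point has an explicit multiple of $\sqrt{mn}$ active coordinates. The multiple tends to $(2/\pi e)^{1/4}$ at high power. If inactive coordinates must also obey the activation threshold, the worst case over observations at high power is $m\log(n/m)/\log\log(n/m)$. Both laws rest on a resolvent estimate that holds for all hyperparameter vectors at once.

***Index Terms*—** Sparse Bayesian Learning, fixed points, support size, leverage scores, large-system limit

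## 1. INTRODUCTION

Sparse Bayesian Learning (SBL) fits one variance per coordinate and prunes the coordinates whose variance vanishes [1]. Xiao and Slock [2] proposed a spike-and-tail law for these variances at any fixed point of expectation-maximization (EM). With learned noise, their law activates each coordinate with probability at least $\Pr(\chi_1^2>1)\approx0.317$, however few measurements there are. This raises a question: can a fixed point keep many more coordinates than there are measurements, and if so, how many?

Wipf and Rao [3] showed that every local optimum of the evidence is attained with at most $m$ active coordinates. Their theorem does not cover other fixed points. The sequel [4] to [2] corrects the coordinate law, but assumes a positive definite active Hessian, which again limits the support to $m$. We know of no earlier determination of the largest support without such a condition. This paper gives (i) a diagonal resolvent law valid simultaneously for all hyperparameters; (ii) a square-root law for EM fixed points, attained for every observation of moderate or high bounded power; and (iii) a logarithmic law for the fixed points at which the coordinate-wise algorithm of [5] stops.

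## 2. SYSTEM MODEL AND TWO NOTIONS OF FIXED POINT

Let $A=[a_1,\dots,a_n]$ have i.i.d. $\mathcal N(0,1/m)$ entries, and put $G=\sqrt m A$ with columns $g_i$. The observation $y\in\mathbb R^m$ may depend on $A$ in any way. Given the algorithmic noise variance $\sigma^2$, its amplitude is
$$\rho(y)=\frac{\|y\|}{\sigma\sqrt m}.$$
In the model $y=Ax+v_g$ of [2], $\rho^2$ concentrates at $(\sigma_g^2+\|x\|^2/m)/\sigma^2$. Rescaling $y$ and the hyperparameters, we set $\sigma=1$.

For $\gamma\in[0,\infty)^n$ and $\Gamma=\operatorname{diag}(\gamma)$, define
$$Q=(I+A\Gamma A^\top)^{-1},\quad u=Qy,\quad p_i=a_i^\top u,\quad d_i=a_i^\top Qa_i .$$
The EM update is $\gamma_i\mapsto\gamma_i+\gamma_i^2(p_i^2-d_i)$. Hence $\gamma$ is an *EM fixed point* when
$$p_i^2=d_i\quad\text{whenever }\gamma_i>0. \tag{1}$$
We call it a *threshold fixed point* if also
$$p_i^2\le d_i\quad\text{whenever }\gamma_i=0. \tag{2}$$

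Let $Q_{-i}$ be $Q$ with $\gamma_i$ set to zero, and let $s_i=a_i^\top Q_{-i}a_i$ and $r_i=a_i^\top Q_{-i}y$. Together, (1) and (2) are the rule $\gamma_i=(r_i^2-s_i)_+/s_i^2$ used in [2]. They say that no change in a single hyperparameter can raise the evidence [5]. Condition (1) alone is weaker, since $\gamma=0$ always satisfies it.

We write $N_{\rm EM}(y)$ and $N_{\rm th}(y)$ for the largest support size among fixed points of each kind.

### 2.1. A leverage budget and a roadmap

Put $\eta=\operatorname{tr}(Q)/m$, $b=\|u\|/\sqrt m$, and $\ell_i=\gamma_id_i\in[0,1)$. The activation threshold $\eta/B$ of [2] is $\eta/b^2$.

**Lemma 1** (Leverage budget)**.** *For every $\gamma$,*
$$\frac1{d_i}=\gamma_i+\frac1{s_i},\qquad d_i=s_i(1-\ell_i),\qquad \sum_i\ell_i=m(1-\eta). \tag{3}$$
*At an EM fixed point,*
$$1-\eta\le\rho b-b^2. \tag{4}$$

*Proof.* The first two identities follow from the matrix inversion lemma. The third is the trace of $QA\Gamma A^\top=I-Q$. Under (1), $\sum_i\ell_i=\sum_i\gamma_ip_i^2=u^\top y-\|u\|^2$, and Cauchy–Schwarz gives (4). □

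A large support therefore needs small leverages $\ell_i$. Sec. 3 shows that an active column has small leverage when its correlation with $u$ lies just below the threshold. Secs. 4 and 5 count such columns and build fixed points from them.

### 2.2. Order of limits

We first let $m,n\to\infty$ with $m/n\to\delta\in(0,1)$ and $\rho\le R<\infty$. The symbols $o(\cdot)$ and $O_\delta(\cdot)$, and the phrase "with high probability", refer to this limit. Their constants may depend on $\delta$ and $R$.

We then let $\delta\to0$ and write $L=\log(1/\delta)$. A term $o_\delta(1)$ is bounded, for large $m$, by a function of $\delta$ that tends to zero. Neither that function nor the constants $c,C$ depend on $R$, and $c,C$ do not depend on $\delta$. Throughout, $Z$ is standard normal with density $\varphi$.

## 3. RESOLVENT CONTROL FOR DATA-DEPENDENT HYPERPARAMETERS

### 3.1. Standard properties of the design

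**Lemma 2** (Design event)**.** *The following hold with high probability, with $\delta<1/3$ in (b) and (c).*

*(a) The singular values of $A$ lie between positive constants depending on $\delta$. Also $\max_{i,j}|a_i^\top a_j-\mathbf 1_{i=j}|=o(1)$, and the matrices $a_ia_i^\top$ are linearly independent.*

*(b) $\|G_S\|^2\le C|S|L$ for every column set $S$ with $|S|\ge m$.*

*(c) For all orthonormal $e,f$ and all intervals $J,J'$, with $P=\Pr(|Z|\in J)\Pr(Z\in J')$,*
$$\Big|\#\{i:|g_i^\top e|\in J,\ \operatorname{sgn}(g_i^\top e)\,g_i^\top f\in J'\}-nP\Big|\le C\big(\sqrt{nPmL}+mL\big).$$

*Proof.* Linear independence holds almost surely once $n\le m(m+1)/2$. The rest of (a), and (b), follow from Gaussian singular-value and inner-product tail bounds with a union bound [6]. Each set in (c) is built from eight half-spaces, so the class has logarithmic shatter coefficient at most $CmL$ on $2n$ points. The Vapnik–Chervonenkis relative deviation inequalities [7, Thm. 5.1] give the stated bound. □

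### 3.2. A diagonal law uniform in the hyperparameters

The relation $d_i\approx\eta(1-\ell_i)$ is obtained in [4] for a typical coordinate of a regular branch. We need it with no assumption on $\gamma$. The proof uses the expected-projection formula for determinantal point processes [8], which we rederive.

**Lemma 3** (Uniform diagonal law)**.** *Let $\Delta_i=d_i-\eta(1-\ell_i)$. With high probability,*
$$\sup_{\gamma\in[0,\infty)^n}\ \sum_{i=1}^n\Delta_i^2\le \frac{Cn}{m}. \tag{5}$$

*Proof.* Fix $A$ and $\gamma$. Draw a column set $T$ with probability
$$\det(Q)\,\det(A_T^\top A_T)\prod_{i\in T}\gamma_i .$$
These weights sum to one by the principal-minor expansion of $\det(I+\Gamma A^\top A)$. Let $P_T$ project onto the orthogonal complement of the columns in $T$.

Applying the same expansion to $\det(Q^{-1}+vv^\top)$, for each $v$, gives $Q=\mathbb E_TP_T$. Differentiating it in $\gamma_i$ gives $\Pr(i\in T)=\ell_i$. Finally, $\mathbb E_Tz^{|T|}=\det(Q)\det(I+zA\Gamma A^\top)$, so $|T|$ is a sum of $m$ independent Bernoulli variables. Thus $\eta_T=1-|T|/m$ has mean $\eta$ and variance at most $1/(4m)$.

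It follows that $\Delta_i=\mathbb E_T[\mathbf 1_{i\notin T}(\|P_Ta_i\|^2-\eta)]$. By Jensen's inequality,
$$\sum_i\Delta_i^2\le 2\max_{|T|\le m}\sum_{i\notin T}\big(\|P_Ta_i\|^2-\eta_T\big)^2+\frac n{2m}.$$
The right side does not involve $\gamma$.

Now fix $T$ and condition on $A_T$. The variables $\|P_Tg_i\|-\sqrt{m\eta_T}$, $i\notin T$, are independent and sub-Gaussian with an absolute constant [6, Thm. 3.1.1]. Their squares sum to at most $Cn$ except with probability $e^{-n}$. This survives a union bound over $2^n$ sets. Since $\|P_Ta_i\|+\sqrt{\eta_T}\le3$ by Lemma 2(a), (5) follows. □

From now on we work on the events of Lemmas 2 and 3. They do not depend on $y$ or $\gamma$.

## 4. SQUARE-ROOT LAW FOR EM FIXED POINTS

### 4.1. The limiting constant

Let $\chi(v)=\sqrt v\,\varphi(\sqrt v)$ for $v>0$, and $\chi(v)=0$ otherwise. Define
$$\Psi(\rho)=\max_{0<b\le\rho}\ 2b(\rho-b)\,\chi\!\Big(\frac{1-\rho b+b^2}{b^2}\Big). \tag{6}$$
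This function is positive and continuous. It is at most $2\varphi(1)$, because $\chi\le\varphi(1)$ and only $b(\rho-b)<1$ contributes. Taking $b=1/\rho$ shows that it tends to $\Psi(\infty)=2\varphi(1)=\sqrt{2/\pi e}$.

It is convenient to write
$$P_\kappa(b)=(\kappa^2-1)b^2+\rho b-1 .$$
The argument of $\chi$ in (6) equals $\kappa^2$ exactly when $P_\kappa(b)=0$. The objective is then $2(1-\kappa^2b^2)\chi(\kappa^2)$, and $P_\kappa'(b)=2/b-\rho$.

**Theorem 1** (Densest EM fixed point)**.** *Given $R_0,\alpha>0$, there is $\delta_0>0$ with the following property. For $\delta<\delta_0$ and any $R<\infty$, with high probability every $y$ with $R_0\le\rho(y)\le R$ satisfies*
$$\Big|\frac{N_{\rm EM}(y)}{\sqrt{mn}}-\sqrt{\Psi(\rho(y))}\Big|\le\alpha .$$

### 4.2. Counting columns near the threshold

*Proof of the upper bound.* Take an EM fixed point with support $S$ of size $k$. We may assume $k\ge mL^2$, since $mL^2=o_\delta(1)\sqrt{mn}$. Put
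$$h_i=g_i^\top u/\|u\|,\qquad \kappa=\sqrt\eta/b,\qquad\lambda=1-\eta,$$
so that $p_i=bh_i$.

We first bound $\eta$ below. If $\eta\le1/2$, then (4) gives $b\ge1/(2R)$. By Lemma 2(c), at most $CmL\le k/2$ indices have $|h_i|\le\delta$. Hence
$$\tfrac12kb^2\delta^2\le\sum_Sp_i^2=\sum_Sd_i\le\|A\|^2m\eta .$$
So $1/\eta=O_\delta(1)$. By (1) and (5), all but $O_\delta(1)$ indices of $S$ satisfy
$$\big|\ell_i-(1-h_i^2/\kappa^2)\big|\le\delta. \tag{7}$$

The density of $Z^2/\kappa^2$ at $v$ is $\chi(\kappa^2v)/v$. Near $v=1$ it differs from $\chi(\kappa^2)$ by at most $C|v-1|$, uniformly in $\kappa$. Let $M$ range over a fixed compact subset of $(0,\infty)$. For $0\le s\le M\sqrt\delta$, (7) and Lemma 2(c) give
$$\#\{i\in S:\ell_i\le s\}\le n\chi(\kappa^2)s+o_\delta(1)\sqrt{mn}.$$
By (3), $\lambda m\ge\int_0^{M\sqrt\delta}\#\{i\in S:\ell_i>s\}\,ds$. Therefore
$$\frac k{\sqrt{mn}}\le\frac\lambda M+\frac{M\chi(\kappa^2)}2+o_\delta(1).$$
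Choose $M^2=2(\lambda+\theta)/(\chi(\kappa^2)+\theta)$ with $\theta>0$ arbitrarily small. This gives $k^2/(mn)\le2\lambda\chi(\kappa^2)+o_\delta(1)$.

Finally, (4) says that $P_\kappa(b)\ge0$ and $b\le\rho$. Since $P_\kappa(0)=-1$, there is a root $b'\in(0,b]$. Then $\lambda\le1-\kappa^2b'^2$, so $2\lambda\chi(\kappa^2)\le\Psi(\rho)$. □

### 4.3. Building a fixed point for a given observation

The construction uses the conjugate of the log-determinant, as in Wipf and Nagarajan [9]. A dense fixed point will appear as a local minimum in the variable $u$.

*Proof of the lower bound.* By compactness of $[R_0,\infty]$, it suffices to treat $\rho$ in a small neighborhood of a given $\rho_0$.

*Step 1: the candidate set.* Suppose $\rho_0<\infty$. At $\rho=\rho_0$, choose $\kappa,b_0$ with $P_\kappa(b_0)=0$, $P_\kappa'(b_0)>0$, and $2\lambda\chi(\kappa^2)$ as close to $\Psi(\rho_0)$ as desired, where $\lambda=1-\kappa^2b_0^2>0$. This is possible because a maximizer in (6) is the smallest positive root of its $P_\kappa$, so $2/b-\rho\ge0$ there. If equality holds, decrease $b$ slightly and recompute $\kappa$. If $\rho_0=\infty$, take $\kappa=\lambda=1$ and $b_0=1/\rho$.

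Fix a small $\theta>0$. For $\rho$ close enough to $\rho_0$,
$$P_\kappa((1-\theta)b_0)\le-c\theta,\qquad P_\kappa((1+\theta)b_0)\ge c\theta, \tag{8}$$
and $|\kappa^2b^2-(1-\lambda)|\le C\theta$ whenever $|b/b_0-1|\le\theta$.

Let $e=y/\|y\|$. Column signs do not affect fixed points, so assume $h_i=g_i^\top e\ge0$. Set
$$\varepsilon=\Big(\frac{\kappa\lambda m}{2\varphi(\kappa)n}\Big)^{1/2},\qquad \zeta=\frac\varepsilon L,\qquad S=\{i:\kappa-\varepsilon\le h_i\le\kappa\}.$$
By Lemma 2(c), $k=|S|=(1+o_\delta(1))\sqrt{2\lambda\chi(\kappa^2)mn}$, and so $k\varepsilon=(1+o_\delta(1))\kappa\lambda m$. By the same lemma, each subinterval $J$ of the window contains $k(|J|/\varepsilon+o_\delta(1))$ of the $h_i$.

*Step 2: a function of $u$.* Treat $u$ as a free variable with $p_i=a_i^\top u>0$ on $S$, and define
$$F(u)=2u^\top y-\|u\|^2+\max_{\gamma\ge0,\ \operatorname{supp}\gamma\subset S}\Big\{\log\det(I+A\Gamma A^\top)-\sum_i\gamma_ip_i^2\Big\}.$$
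The inner objective tends to $-\infty$ at infinity and is strictly concave by Lemma 2(a). Its unique maximizer has $d_i\le p_i^2$ on $S$, with equality where $\gamma_i>0$. By the envelope theorem, $\nabla F=2(y-Q^{-1}u)$. A critical point of $F$ therefore yields an EM fixed point for $y$.

Minimize $F$ over the vectors
$$u=b\sqrt m\,(e+w),\qquad |b/b_0-1|\le\theta,\quad w\perp e,\quad\|w\|\le\zeta,$$
that have $p_i>0$ on $S$. Here $b$ denotes this coefficient. The minimum is attained, because $F\to\infty$ when some $p_i\to0$. We study a minimizer and show that it is interior.

Write $z_i=g_i^\top w$ and $q_i=h_i+z_i=p_i/b$. For every subinterval $J$ of the window,
$$\sum_Sz_i^2\le CkL\zeta^2,\qquad\Big|\sum_{h_i\in J}z_i\Big|\le Ck\zeta L\delta^{1/8}. \tag{9}$$
The first bound is Lemma 2(b). For the second, clip $z_i$ at $\pm M\|w\|$. Integrating Lemma 2(c) over half-lines $J'$, and using the symmetry of $Z$, bounds the clipped sum by $CM\zeta\sqrt{kmL}$. By Lemma 2(b), the remainder is at most $CkL\zeta/M$. Take $M=(kL/m)^{1/4}$.

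*Step 3: locating the threshold.* By (9), fewer than $m/2$ indices of $S$ have $q_i<\kappa/2$. The others have $\gamma_i\le p_i^{-2}\le4/(b\kappa)^2$. So at least $m/2$ eigenvalues of $Q^{-1}$ are $O_\delta(1)$, and $1/\eta=O_\delta(1)$.

Put $\hat\kappa=\sqrt\eta/b$ and $\psi(q)=(1-q^2/\hat\kappa^2)_+$. Inner optimality gives
$$|\ell_i-\psi(q_i)|\le|\Delta_i|/\eta\qquad(i\in S). \tag{10}$$
With (3) and (5), this yields
$$\frac1m\sum_S\Big(1-\frac{q_i^2}{\hat\kappa^2}\Big)_++b^2\hat\kappa^2=1+o(1).$$
The left side increases with $\hat\kappa$. Evaluate it at $\kappa+s\varepsilon$, where $|s|\le1$. Since $\sum_S|z_i|\le Ck\varepsilon/\sqrt L$, we may replace $q_i$ by $h_i$, and Step 1 gives the value
$$\lambda\big[(1+s)^2-s_+^2\big]+b^2\kappa^2+o_\delta(1).$$
Hence, for small $\theta$ and then small $\delta$,
$$|\hat\kappa-\kappa|\le C\theta\varepsilon\le\varepsilon/4. \tag{11}$$

*Step 4: excluding the boundary.* Since $\sum\gamma_ip_i^2=m(1-\eta)$,
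$$u^\top\nabla F=2m\big(P_\kappa(b)+o_\delta(1)\big).$$
By (8), the minimizer cannot have $b=(1\pm\theta)b_0$.

Suppose $\|w\|=\zeta$. The derivative of $F$ under dilation of $w$ is
$$-2\sum_S\ell_iz_i/q_i-2b^2m\zeta^2. \tag{12}$$
Let $\omega_i=\max(z_i/q_i,-1)$. Then $|\omega_i|\le1$ and $|\omega_i-z_i/h_i|\le Cz_i^2$. By (10) and (5),
$$\sum_S\frac{\ell_iz_i}{q_i}\le\sum_S\psi(h_i)\omega_i-\sum_S\big(\psi(h_i)-\psi(q_i)\big)\omega_i+o(m).$$

On the window, $\psi(h)/h$ is nonincreasing with values in $[0,C\varepsilon]$. It is thus a mixture of interval indicators of total mass at most $C\varepsilon$. By (9), the first sum on the right is at most
$$C\varepsilon k\zeta L\delta^{1/8}+C\varepsilon kL\zeta^2=o_\delta(1)k\zeta^2 .$$

Every term of the second sum is nonnegative, because $\psi$ is nonincreasing and $\omega_i$ has the sign of $q_i-h_i$. By Lemma 2(c), at least $ck$ indices of $S$ have $h_i\le\kappa-\varepsilon/2$ and $\zeta\le z_i\le2\zeta$. By (11), each contributes at least $c\zeta^2$.

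Since $m=o_\delta(1)k$, (12) is positive. Shrinking $w$ would then lower $F$, a contradiction. The minimizer is interior and gives an EM fixed point.

*Step 5: its support.* By Step 1, (9) and (11), at least $(1-C\theta)k$ indices of $S$ have $q_i\le\hat\kappa-\theta\varepsilon$. They have $\psi(q_i)\ge c\theta\varepsilon$. By (10) and (5), all but $O_\delta(1)$ of them are active. Since $\theta$ is arbitrarily small, the bound follows. □

For pure noise with matched variance, $\rho\to1$ and the constant is $\sqrt{\Psi(1)}\approx0.31$. At high power it approaches $0.696$. Because the theorem is uniform in $y$, it also covers a learned variance that stays bounded away from zero. The active fraction is then at most $0.70\sqrt\delta$ for small $\delta$, so no such fixed point has the fraction $0.317$ predicted by [2].

## 5. LOGARITHMIC LAW FOR THRESHOLD FIXED POINTS

### 5.1. From a feasible vector to an exact fixed point

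Condition (2) must hold at every inactive coordinate, whereas Lemma 3 allows a few exceptions. We correct these exceptions within a fixed-point argument.

**Proposition 1** (Realization)**.** *Fix $\delta\in(0,1)$ and $\nu\in(0,1/4)$. With high probability, the following holds for all $v\in\mathbb R^m$ and all column sets $S$. Put $t_i=1-(a_i^\top v)^2$ and $\eta_0=1-\frac1m\sum_St_i$. Suppose that $t_i\ge2\nu$ for all $i$, that $t_i\le1-\nu$ on $S$, and that $\eta_0\ge\nu$. Then $S$ is the support of a threshold fixed point for some $y$ with*
$$\Big\|y-\sqrt{\eta_0}\,v-\frac1{\sqrt{\eta_0}}\sum_S\frac{t_i}{a_i^\top v}\,a_i\Big\|=o(\sqrt m). \tag{13}$$

*Proof.* Let $\gamma$ range over the box $[0,3/\nu^2]^S$. On it, $\eta$, $s_i$ and $1-\ell_i$ lie between positive constants depending on $\delta$ and $\nu$. By (3) and (5), $\sum_i(s_i-\eta)^2=O_\delta(1)$. So only $O_\delta(1)$ of the numbers
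$$\xi_i=\Big(\frac1{s_i}-\frac1{(1-\nu)\eta}\Big)_+$$
are nonzero. Define the following continuous functions of $\gamma$:
$$\pi_i=\frac{\sqrt\eta\,a_i^\top v}{\sqrt{1+\eta(1-t_i)\xi_i}},\qquad u=\sqrt\eta\,v+\sum_i\big(\pi_i-\sqrt\eta\,a_i^\top v\big)a_i .$$
The last sum has $O_\delta(1)$ bounded terms. By Lemma 2(a), $p_i=a_i^\top u=\pi_i+o(1)$ uniformly in $i$ and $\gamma$. When $\pi_i\ne0$,
$$\nu\le\frac1{\pi_i^2}-\frac1{s_i}\le\frac1{\eta(1-t_i)}. \tag{14}$$
Hence $p_i^2<s_i$ for every $i$. Also $|p_i|$ is bounded away from zero on $S$.

By Brouwer's theorem, the map $\gamma_i\mapsto\min\{3/\nu^2,\ p_i^{-2}-s_i^{-1}\}$, $i\in S$, has a fixed point. There $\gamma_i>0$ and $\ell_i\le1-p_i^2/s_i$ on $S$, with equality unless the cap is active. Summing gives
$$m(1-\eta)\le\sum_S(1-p_i^2/s_i)=\sum_St_i+o(m).$$
So $\eta\ge\nu-o(1)$, and (14) shows that the cap is inactive. Therefore $\eta=\eta_0+o(1)$, and $d_i=p_i^2$ on $S$ by (3). Off $S$ we have $d_i=s_i>p_i^2$. Thus (1) and (2) hold for
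$$y=Q^{-1}u=u+\sum_S\Big(\frac1{p_i}-\frac{p_i}{s_i}\Big)a_i .$$
The estimates for $p_i$, $s_i$ and $\eta$ give (13). □

**Corollary 1** (Excess at every aspect ratio)**.** *For each $\delta\in(0,1)$ there are $\beta,R>0$ such that, with high probability, $N_{\rm th}(y)\ge(1+\beta)m$ for some $y$ with $\rho(y)\le R$.*

*Proof.* A fixed nonzero $z\in\{0,\pm1\}^n$ lies within $\theta\|z\|$ of the range of $A^\top$ with probability at most $C^n\theta^{n-m}$. For small $\theta=\theta(\delta)$, a union bound excludes all such $z$.

Let $v_0$ be a vertex of $\{v:\|A^\top v\|_\infty\le1\}$. Then $m$ coordinates of $A^\top v_0$ equal $\pm1$. Choose $\beta<1/4$ with $\beta+\beta^2/\delta<\theta^2$. At least $\beta m$ other coordinates have modulus at least $\beta$, since otherwise $A^\top v_0$ would be too close to an excluded $z$. Let $S$ consist of the $m$ tight coordinates and $\lceil\beta m\rceil$ of these others. Apply Proposition 1 to $v=\frac78v_0$ with small $\nu$. The bound on $\rho(y)$ follows from (13) and Lemma 2(a). □

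### 5.2. The sharp worst case

Define $\lambda_*\in(0,1)$ and $\Lambda$ by
$$\frac{\lambda_*}{\sqrt{1-\lambda_*}}=\frac R{\sqrt{2L}},\qquad\Lambda=\lambda_*L. \tag{15}$$
For $R\ge R_0$ we have $c\sqrt L\le\Lambda\le L$.

**Theorem 2** (Densest threshold fixed point)**.** *Given $R_0,\alpha>0$, there is $\delta_0>0$ such that, for $\delta<\delta_0$ and $R_0\le R<\infty$, with high probability*
$$(1-\alpha)\frac{m\Lambda}{\log\Lambda}\le\max_{\rho(y)\le R}N_{\rm th}(y)\le(1+\alpha)\frac{m\Lambda}{\log\Lambda}.$$

*Proof.* Fix a small $\theta>0$. We use the Gaussian tail estimate
$$\Pr(|Z|>\kappa-D/\kappa)=(1+o_\delta(1))\,e^D\Pr(|Z|>\kappa), \tag{16}$$
valid when $\kappa^2\sim2L$ and $0\le D\le2\log L$.

*Upper bound.* Define $\kappa_0$ by $\Pr(|Z|>\kappa_0)=\delta\log^2L$, so that $\kappa_0^2\sim2L$. Let $D=(1-\theta)\log\Lambda$. We claim that, with high probability, every unit vector $e$ satisfies
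$$\begin{aligned}\#\{i:|g_i^\top e|>\kappa_0-1/\kappa_0\}&\ge m,\\ \#\{i:|g_i^\top e|>\kappa_0-D/\kappa_0\}&\le Cme^D\log^2L.\end{aligned} \tag{17}$$

Take an $L^{-2}$-net of the sphere with at most $(3L^2)^m$ points. At a net point, at least $2m$ correlations exceed $\kappa_0$ in modulus, and at most $Cme^D\log^2L$ exceed $\kappa_0-(D+1)/\kappa_0$. By (16) and Chernoff's bound, these statements fail with probability at most $e^{-cm\log^2L}$, which permits a union bound. By Lemma 2(b), passing from $e$ to the nearest net point moves fewer than $m$ correlations by more than $CL^{-3/2}<1/\kappa_0$. This proves (17).

Now take a nonzero threshold fixed point, with $h_i,\kappa,\lambda$ as in Sec. 4.2. Summing $p_i^2\le d_i$ over all $i$ gives $b^2=O_\delta(\eta)$. Together with (4), this gives $1/\eta=O_\delta(1)$. So, apart from $O_\delta(1)$ indices, (7) holds on the support and $h_i^2\le(1+\delta)\kappa^2$ holds everywhere.

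The first line of (17) then forces $\kappa\ge\kappa_0-2/\kappa_0$. By (4), $\lambda\le Rb=R\sqrt{1-\lambda}/\kappa$, and hence $\lambda\le(1+o_\delta(1))\lambda_*$.

By (7), the nonexceptional active indices with $|h_i|\le\kappa_0-D/\kappa_0$ have $\ell_i\ge(1-o_\delta(1))D/L$. Their leverages sum to at most $\lambda m$. The second line of (17) counts the rest. The support therefore has size at most
$$(1+o_\delta(1))\frac{m\Lambda}{(1-\theta)\log\Lambda}+Cm\Lambda^{1-\theta}\log^2L .$$
The last term is negligible because $\Lambda\ge c\sqrt L$.

*Lower bound.* Define $\kappa$ by $\Pr(|Z|>\kappa)=c_0\delta$, where $c_0$ is a small absolute constant. Let $h^\top$ be the first row of $G$, and let $G'$ consist of the other rows. We first find $w\in\mathbb R^{m-1}$ with
$$\|w\|\le1/\kappa,\qquad\|h+G'^\top w\|_\infty\le\kappa. \tag{18}$$

This is a perceptron feasibility problem, which we treat by Gaussian comparison as in [10]. By separation of convex sets, (18) is solvable if
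$$\Phi=\min_{\|z\|=1}\ \max_{\|w\|=1/\kappa}\big\{w^\top G'z+\kappa\|z\|_1-h^\top z\big\}\ge0 .$$
Let $\Phi'$ be the same expression with $w^\top G'z$ replaced by $\xi^\top w+\xi'^\top z/\kappa$, for independent standard Gaussian vectors $\xi,\xi'$. Gordon's min–max theorem [11, 12], applied conditionally on $h$, states that $\Pr(\Phi<0)\le2\Pr(\Phi'\le0)$. Moreover,
$$\Phi'\ge\|\xi\|/\kappa-\big\|(|\xi'/\kappa-h|-\kappa)_+\big\| .$$
We have $\mathbb E(\sqrt{1+\kappa^{-2}}\,|Z|-\kappa)_+^2\le Cc_0\delta/\kappa^2$. For small $c_0$, the law of large numbers gives $\Phi'>0$ with high probability, which proves (18).

Now let $D=\log\Lambda$ and $I=\{i:\kappa-D/\kappa\le|h_i|\le\kappa\}$. With high probability, $|I|=(1+o_\delta(1))c_0m\Lambda$ by (16). Also $\|G'_I\|^2\le2|I|$, because $I$ is independent of $G'$ and $|I|/m$ is large. So at least half of the indices in $I$ have $|(G'^\top w)_i|\le2/\kappa$. Let $S$ consist of $\lfloor(1-2\theta)m\Lambda/D\rfloor$ of them, and put
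$$v=\frac{\sqrt m}{\kappa+1/\kappa}\,(1,w).$$
Then $t_i\ge\kappa^{-2}$ for all $i$, and $t_i\le2(D+3)/\kappa^2$ on $S$. Consequently $1-\eta_0\le(1-\theta)\lambda_*$. Proposition 1 applies with $\nu=\min\{\theta,\kappa^{-2}/2\}$ and gives a threshold fixed point with support $S$.

It remains to bound $\rho(y)$. Let $x_i=t_i/(a_i^\top v)$ on $S$, and $x_i=0$ elsewhere. Separating the first row from the others,
$$\frac{\|Ax\|}{\sqrt m}\le\frac{\kappa\|x\|_1+\|G'_I\|\,\|x\|}m\le(1-\theta+o_\delta(1))\kappa\lambda_*+C\lambda_*\sqrt D .$$
Here $\sqrt D=o_\delta(1)\kappa$, $\|v\|\le2\sqrt m/\kappa$, and $\eta_0\ge1-\lambda_*$. So (13) and (15) give $\rho(y)\le(1-\theta+o_\delta(1))R\le R$. □

For fixed $R$, the worst-case support is asymptotically $mR\sqrt{2L}/\log L$. For $R\gg\sqrt L$ it saturates at $mL/\log L$.

These fixed points are consistent with [3] because they are saddles. With $K=A_S^\top QA_S$, the Hessian of the cost $\log\det Q^{-1}+y^\top Qy$ on the support is $2\operatorname{diag}(p_S)K\operatorname{diag}(p_S)-K\circ K$ [4]. The first term has rank at most $m$, and $K\circ K$ is positive definite by Lemma 2(a). There are thus at least $|S|-m$ unstable directions, although no single coordinate can improve the evidence.

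## 6. CONCLUSION

Under a strongly underdetermined Gaussian design at high power, the largest support is at most $m$ at local maxima, about $m\log(n/m)/\log\log(n/m)$ at threshold fixed points, and about $0.696\sqrt{mn}$ at EM fixed points. The square-root law holds for every observation in the stated power range. The logarithmic law is attained by an observation chosen after the design, and we have not shown that a typical observation attains it. We also make no claim that an algorithm reaches these saddles from a generic start. The exact constants at fixed $\delta$ remain open.
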